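\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.7cm,bottom=3cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rint}{\operatorname{int}}

\title{An all-or-nothing law for multiobjective strict dissipativity\\
with strongly convex costs}
\author{Claude}
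\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multiobjective model predictive control, competing stage costs are often merged into a weighted sum. Gr\"une, Kr\"ugel and M\"uller asked when such a sum inherits strict dissipativity from its summands, and gave a positive answer for linear dynamics with strictly convex costs. We determine how far this extends to nonlinear dynamics. Consider a discrete time system with continuous dynamics and closed constraints whose equilibria neither share one state nor lie on a line. We prove that weighted sums of smooth strongly convex costs always inherit strict dissipativity if and only if the system is strictly dissipative for \emph{every} strongly convex cost. The dynamics need not be controllable or differentiable. Collinear equilibria are covered under an additional condition, which cannot be omitted. We also show that the equivalence becomes false if the costs are restricted to polynomials of any fixed degree. For controllable systems with convex constraints and regular interior equilibria, inheritance amounts to a balance law $\Phi(x^+)=\Phi(x)+h(x,u)$, where $h$ is affine and vanishes exactly at the equilibria.
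\end{abstract}

\section{Introduction}

Model predictive control (MPC) computes a feedback by solving a finite horizon optimal control problem in every time step. In economic MPC the stage cost need not be minimal at an equilibrium. The standard hypothesis under which the closed loop is nevertheless stable and approximately optimal is strict dissipativity, see \cite{AAR12,FGM18}. The basic class of problems with this property has linear dynamics, a strictly convex cost, and convex constraints satisfying a Slater condition \cite{DAR11,DGSW14}. Further classes are surveyed in \cite[Section~4]{Mue19}.

When two objectives $\ell_1$ and $\ell_2$ compete, the simplest way to use this theory is to apply it to
\[
\ell_\mu=\mu\ell_1+(1-\mu)\ell_2,\qquad \mu\in[0,1].
\]
Gr\"une, Kr\"ugel and M\"uller \cite{GKM22} asked whether strict dissipativity passes from $\ell_1$ and $\ell_2$ to $\ell_\mu$. For linear dynamics and suitable convex constraints they proved that it does for quadratic and for strictly convex costs \cite[Theorems~3.1 and~3.4]{GKM22}. For nonlinear dynamics they showed that the optimal equilibrium state must be continuous in $\mu$. They also gave sufficient conditions, based on small changes of the weight as in \cite{MAA15}, on a common optimal equilibrium, or on Hessian bounds. These conditions have to be checked for each pair of costs. The scheme in \cite{EGKS23} needs strict dissipativity for only one objective, but it uses terminal conditions.

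The proof of \cite[Theorem~3.4]{GKM22} never uses dissipativity for the summands: the sum is strictly convex, and for linear dynamics this suffices. One would hope for a larger class of systems, in which strict dissipativity fails for some convex costs while the costs for which it holds form a convex set. This leads to our question: for which systems does strict dissipativity pass from $\ell_1$ and $\ell_2$ to $\ell_\mu$, for all smooth strongly convex $\ell_1,\ell_2$ and all weights?

Our main result, Theorem~\ref{thm:main}, says that there is no such larger class, apart from systems with degenerate sets of equilibria. Let the dynamics be continuous and the constraint set closed, and suppose that the equilibria neither share one state nor lie on a line. If strict dissipativity fails for a single strongly convex cost, then it fails for a weighted sum of two smooth strongly convex costs for which it holds. The theorem also covers collinear equilibria, provided the constraint set is convex and its interior contains an equilibrium but no end point of the set of equilibria. Theorem~\ref{thm:weak} is a counterpart for non-strict dissipativity. To our knowledge, no converse to the linear results of \cite{GKM22} was known.

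The difficulty is that the assumption speaks only about costs for which dissipativity is already known, and at the outset these are just the costs minimised at an equilibrium. We measure the failure of dissipativity by the slope of a cone that has to be added to the cost, a device borrowed from Ekeland's variational principle \cite{Eke74}. Inheritance makes this slope a convex function of the cost, with a first order gain whenever the apex of the cone moves. A convex function cannot have such a gain all along a segment. So the apex is stuck, and this forces the equilibria onto a ray. Polynomial costs of bounded degree would not suffice for any such argument, as Theorem~\ref{thm:poly} shows.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:cont} proves the main results and shows their limits. In Section~\ref{sec:contr} we deduce an explicit description of the controllable, regular systems in which strict dissipativity is inherited, and Section~\ref{sec:con} contains conclusions.

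\section*{Notation}

We write $|\cdot|$ for the Euclidean norm, $\BB_r(z)$ for the open ball of radius $r$ about $z$, and $\rint\Y$ for the interior of $\Y$. Smooth means $C^\infty$. The class $\KK_\infty$ consists of the continuous, strictly increasing and unbounded functions $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$. State--input pairs are written $z=(x,u)$, and $x$ is called the state of $z$.

\section{Setting and preliminaries}\label{sec:setting}

Let $n,m\ge1$, let $f:\R^{n+m}\to\R^n$ be continuous, and consider
\begin{equation}\label{eq:sys}
x(k+1)=f(x(k),u(k)).
\end{equation}
The constraint set $\Y\subseteq\R^{n+m}$ is closed, and $\X$ is its projection to the state space. A pair $z$ is \emph{admissible} if $z\in\Y$ and $f(z)\in\X$. A \emph{periodic orbit} is a sequence of admissible pairs $z_1,\dots,z_N$ with $f(z_j)=x_{j+1}$, indices taken modulo $N$. The set of equilibria
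\[
E=\{z\in\Y\mid f(z)=x\}
\]
is closed, and we assume that it is not empty. We call $e\in E$ an \emph{end point} if $E$ is contained in a ray starting at $e$. End points can exist only if $E$ lies on a line.

A stage cost $\ell:\R^{n+m}\to\R$ is \emph{strongly convex} with modulus $\kappa>0$ if $\ell-\frac\kappa2|\cdot|^2$ is convex. We denote the set of smooth strongly convex costs by $\CC$. The minimisers of $\ell$ on $E$ are its \emph{optimal equilibria}. For strongly convex $\ell$ they form a non-empty compact set.

Let $\PP$ be the set of functions $g$ for which there is a storage function $\lambda:\X\to\R$, bounded on bounded sets, with
\begin{equation}\label{eq:P}
g(z)+\lambda(x)-\lambda(f(z))\ge0\qquad\text{for all admissible }z.
\end{equation}
The set $\PP$ is a convex cone and contains every function that is non-negative on $\Y$. In particular, $g\in\PP$ and $g'\ge g$ imply $g'\in\PP$. Every member of $\PP$ is non-negative on $E$ and has a non-negative sum along each periodic orbit.

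\begin{definition}
System \eqref{eq:sys} is \emph{dissipative} for $\ell$ if $\ell-\ell(e)\in\PP$ for some $e\in E$. It is \emph{strictly dissipative} for $\ell$ at $e=(x^e,u^e)\in E$ if there are $\alpha\in\KK_\infty$ and $\lambda:\X\to\R$, bounded from below and bounded on bounded sets, such that
\begin{equation}\label{eq:diss}
\ell(z)-\ell(e)+\lambda(x)-\lambda(f(z))\ge\alpha(|x-x^e|)
\end{equation}
for all admissible $z$. It is \emph{strictly $(x,u)$-dissipative} if this holds with $\alpha(|z-e|)$ on the right. The left side of \eqref{eq:diss} is the \emph{rotated cost}.
\end{definition}

In each case $e$ is an optimal equilibrium. We study the following two inheritance properties of a system.
\begin{itemize}
\item[(S)] Whenever the system is strictly $(x,u)$-dissipative for $\ell_1\in\CC$ and for $\ell_2\in\CC$, it is strictly dissipative for $\ell_\mu$ for all $\mu\in[0,1]$.
\item[(W)] Whenever the system is strictly $(x,u)$-dissipative for $\ell_1\in\CC$ and for $\ell_2\in\CC$, it is dissipative for $\ell_\mu$ for all $\mu\in[0,1]$.
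\end{itemize}
Clearly (S) implies (W). Property (S) assumes the stronger notion of strictness and asks for the weaker one. It therefore holds if either notion is inherited.

We need two preliminary facts.

\begin{lemma}\label{lem:strict}
Let $\ell$ be strongly convex and $e\in E$. Let $\omega$ be continuous, zero at $e$ and positive elsewhere. If $\ell-\ell(e)-\omega\in\PP$, then the system is strictly $(x,u)$-dissipative for $\ell$ at $e$.
\end{lemma}

\begin{proof}
We may assume $\omega\le1$. Let $\lambda$ satisfy \eqref{eq:P} for $g=\ell-\ell(e)-\omega$. The set $\{g<0\}$ is bounded, so there is $K$ with $|\lambda(x)|,|\lambda(f(z))|\le K$ for all admissible $z$ in it. Let $\bar\lambda$ be the truncation of $\lambda$ to $[-K,K]$. Where $g<0$, truncation does not change \eqref{eq:P}. At the other admissible pairs,
\[
\bar\lambda(f(z))-\bar\lambda(x)\le\max\{\lambda(f(z))-\lambda(x),0\}\le g(z).
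\]
Hence the rotated cost for $\bar\lambda$ is at least $\max\{\omega,\ell-\ell(e)-2K\}$. This function is continuous, positive away from $e$ and radially unbounded, so it dominates $\alpha(|z-e|)$ for some $\alpha\in\KK_\infty$.
\end{proof}

\begin{proposition}[{\cite[Theorem~4.1]{GKM22}}]\label{prop:GKM}
Let $\ell_1,\ell_2$ be continuous. Suppose that for each $\mu\in[0,1]$ the system is strictly dissipative for $\ell_\mu$ at $(x^e_\mu,u^e_\mu)$, and that these equilibria lie in a compact subset of $\Y$. Then $x^e_\mu$ is continuous in $\mu$.
\end{proposition}

\section{Results for continuous dynamics}\label{sec:cont}

This section uses neither controllability nor differentiability of $f$.

\subsection{A necessary condition}

The first consequence of (S) is geometric. It is in the spirit of Motzkin's theorem that closed sets with unique nearest points are convex \cite{Mot35}.

\begin{theorem}\label{thm:convex}
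Assume (S), and assume that the equilibria do not all have the same state. Then $E$ is convex.
\end{theorem}

\begin{proof}
Let $e_1,e_2\in E$ have states $x_1\ne x_2$, and let $L$ be the line through $e_1$ and $e_2$. For $k\in\N$ consider the costs
\[
\ell_i(z)=|z-e_i|^2+k\operatorname{dist}(z,L)^2,\qquad i=1,2.
\]
They belong to $\CC$, and the system is strictly $(x,u)$-dissipative for both with $\lambda=0$. Up to a constant, $\ell_\mu$ equals $|z-\mu e_1-(1-\mu)e_2|^2+k\operatorname{dist}(z,L)^2$. Comparison with $e_1$ shows that its optimal equilibria lie in a compact set independent of $\mu$ and $k$, at distance at most $|e_1-e_2|/\sqrt k$ from $L$.

Fix $t\in(0,1)$. By (S), Proposition~\ref{prop:GKM} and the intermediate value theorem, one of these equilibria has a state $x$ with $(x-x_1)^T(x_2-x_1)=t|x_2-x_1|^2$. As $k\to\infty$, a subsequence converges to a point of $E\cap L$ satisfying the same equation. This point is $e_1+t(e_2-e_1)$.

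If $x_1=x_2$, choose $e_3\in E$ with a different state. By the first part, $E$ contains $e_1+\eps(e_3-e_1)$ for $0<\eps<1$, and then also the segment from this point to $e_2$. Now let $\eps\to0$.
\end{proof}

Convexity of $E$ makes the optimal equilibrium of $\ell_\mu$ unique and continuous in $\mu$ for all $\ell_1,\ell_2\in\CC$. So Proposition~\ref{prop:GKM} can give nothing more. But convexity does not imply (S), or even (W).

\begin{example}
Let $x^+=x+u+u^3$ and $\Y=\R^2$, so that $E=\{u=0\}$. For $T>0$ the costs
\[
\ell_1=(x-T-u)^2+u^2,\qquad \ell_2=(x+T+u)^2+u^2
\]
are minimised at equilibria, so both satisfy \eqref{eq:diss} with $\lambda=0$ and a margin in $(x,u)$. With $\theta=2\mu-1$, the optimal equilibrium of $\ell_\mu$ is $e=(\theta T,0)$. Starting from $x=\theta T-5$, the inputs $2,-1,-1,-1,-1,-1$ generate a periodic orbit. The sum of $\ell_\mu-\ell_\mu(e)$ along it is $88+30\theta-24\mu(1-\mu)T$. Hence the system is not dissipative for $\ell_\mu$ whenever $\mu(1-\mu)\ge5/T$.
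\end{example}

\subsection{The defect of a stage cost}

By a \emph{gauge} we mean a smooth, concave, non-decreasing function $\Psi$ on $[0,\infty)$ with $\Psi(0)=0$, $\Psi'(0)=1$ and bounded $\Psi''$. The main examples are
\[
\Psi_\rho(r)=\rho\,\bigl(1-\exp(-r/\rho)\bigr),\qquad \rho\ge1.
\]
They satisfy $\Psi_1\le\Psi_\rho\le\rho\Psi_1\le\rho$, $\Psi_\rho''\ge-1/\rho$, and
\begin{equation}\label{eq:add}
\Psi_\rho(r+s)-\Psi_\rho(s)=\bigl(1-\Psi_\rho(s)/\rho\bigr)\Psi_\rho(r).
\end{equation}
In particular $d_\rho(z,z')=\Psi_\rho(|z-z'|)$ is a metric.

\begin{definition}\label{def:cert}
A pair $(M,e)\in[0,\infty)\times E$ is a \emph{$\Psi$-certificate} for $\ell\in\CC$ if there is a smooth function $\phi$ on $\R^{n+m}$ with
\[
\phi(e)=0,\qquad \phi(z)\le M\Psi(|z-e|)\ \text{ for all }z,\qquad \ell-\ell(e)+\phi\in\PP .
\]
The \emph{defect} $\Delta_\rho(\ell)$ is the infimum of $M$ over all $\Psi_\rho$-certificates for $\ell$.
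\end{definition}

Since $\Delta_1/\rho\le\Delta_\rho\le\Delta_1$, having \emph{defect zero} does not depend on $\rho$. The equilibrium in a certificate need not be optimal. However, members of $\PP$ are non-negative on $E$, so every $\Psi_\rho$-certificate satisfies
\begin{equation}\label{eq:almost}
\ell(e)\le\min_E\ell+\rho M.
\end{equation}

The next lemma turns a certificate into a cost to which (W) applies. It replaces $\phi$ by a rounded cone that touches $\phi$ from above at $e$.

\begin{lemma}\label{lem:cone}
Let $\ell\in\CC$ have modulus $\kappa$, let $\Psi$ be a gauge with $\Psi''\ge-K$, and let $(M,e)$ be a $\Psi$-certificate for $\ell$. Let $M'>M$ satisfy $M'K<\kappa$. Then for all small $\eta>0$ there is a point $y$ with $|y-e|=O(\eta)$ such that, with
\[
F(z)=M'\Psi(r(z)),\qquad r(z)=\sqrt{|z-y|^2+\eta^2},
\]
the cost $\ell+F$ belongs to $\CC$ and the system is strictly $(x,u)$-dissipative for it.
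\end{lemma}

\begin{proof}
We have $|\nabla r|\le1$ and $\nabla^2r\ge(\eta^2/r^3)I$, so
\begin{equation}\label{eq:hess}
\nabla^2F\ge M'\bigl(\Psi'(r)\,\eta^2/r^3-K\bigr)I .
\end{equation}
Thus $\ell+F\in\CC$ for every $y$. Let $\phi$ belong to the certificate. By Lemma~\ref{lem:strict}, it suffices to choose $y$ such that $\omega=F-F(e)-\phi$ is positive away from $e$.

The upper bound on $\phi$ gives $|\nabla\phi(e)|\le M$. Fix $C>0$ with $M'C/\sqrt{1+C^2}>M$. The vector
\[
\nabla F(e)=M'\Psi'(r(e))\,\frac{e-y}{r(e)}
\]
vanishes for $y=e$. For $|y-e|=C\eta$ and small $\eta$, its length exceeds $M$. Moving $y$ from $e$ in the direction $-\nabla\phi(e)$, we find $y$ with $|y-e|\le C\eta$ and $\nabla\omega(e)=0$.

Since $\Psi$ is non-decreasing and $1$-Lipschitz,
\[
\omega(z)\ge(M'-M)\Psi(|z-e|)-M'(2C+1)\eta .
\]
For small $\eta$ this is positive when $|z-e|\ge C'\eta$, with $C'$ independent of $\eta$. On $\BB_{C'\eta}(e)$ we have $r=O(\eta)$. So the lower bound in \eqref{eq:hess} tends to infinity there as $\eta\to0$, while $\nabla^2\phi$ stays bounded. Hence $\omega$ is strictly convex on this ball. Since $\omega(e)=0$ and $\nabla\omega(e)=0$, the claim follows.
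\end{proof}

The following proposition is the core of the paper.

\begin{proposition}\label{prop:defect}
Assume (W). If $\ell\in\CC$ does not have defect zero, then it has exactly one optimal equilibrium, and this equilibrium is an end point of $E$.
\end{proposition}

\begin{proof}
Let $\kappa$ be a modulus of $\ell$. For $a\in\R^{n+m}$ put $\ell^a(z)=\ell(z)+a^Tz$, and let $Z$ be the set of all $a$ for which $\ell^a$ has defect zero. By assumption $0\notin Z$. In Steps 1--3 we fix $R\in\N$ and consider $a\in\BB_R(0)$.

\emph{Step 1: the defect is bounded.} Fix $e_0\in E$ and a bound $Q$ for $|\nabla\ell^a(e_0)|$. Let $\chi:\R^{n+m}\to[0,1]$ be smooth, compactly supported and equal to $1$ on $\BB_{2Q/\kappa}(e_0)$. For $\phi(z)=-\chi(z)\nabla\ell^a(e_0)^T(z-e_0)$ we get
\[
\ell^a(z)-\ell^a(e_0)+\phi(z)\ge\tfrac\kappa2|z-e_0|^2-(1-\chi(z))\,Q\,|z-e_0|\ge0 .
\]
Moreover $\phi(z)\le C_R\Psi_1(|z-e_0|)$ with $C_R$ independent of $a$. Choose $\rho\ge1$ with $\kappa\rho>C_R$, and write $D(a)=\Delta_\rho(\ell^a)$ and $d=d_\rho$. Then $D(a)\le\Delta_1(\ell^a)\le C_R<\kappa\rho$.

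\emph{Step 2: the defect is convex, with a gain.} For $i=1,2$ let $(M_i,e_i)$ be a $\Psi_\rho$-certificate for $\ell^{a_i}$ with $M_i<\kappa\rho$. Let $\mu_1,\mu_2\ge0$ have sum $1$. We claim that
\begin{equation}\label{eq:gain}
D(\mu_1a_1+\mu_2a_2)\le\mu_1M_1+\mu_2M_2-\frac{\min\{\mu_1M_1,\mu_2M_2\}}{\rho}\,d(e_1,e_2).
\end{equation}
Choose $M_i'\in(M_i,\kappa\rho)$, and let $y_i,r_i,F_i$ be given by Lemma~\ref{lem:cone}. By (W), the system is dissipative for $\sum_i\mu_i(\ell^{a_i}+F_i)$, say at $e\in E$. Using $r_i(z)\le r_i(e)+|z-e|$, identity \eqref{eq:add} and $r_i(e)\ge|e-y_i|$, we obtain
\[
F_i(z)-F_i(e)\le M_i'\bigl(1-d(e,y_i)/\rho\bigr)\,d(z,e).
\]
So $\phi=\sum_i\mu_i(F_i-F_i(e))$ yields a certificate $(M,e)$ for $\ell^{\mu_1a_1+\mu_2a_2}$ with
\[
M=\sum_i\mu_iM_i'\bigl(1-d(e,y_i)/\rho\bigr)\le\sum_i\mu_iM_i'-\frac{\min_i\mu_iM_i'}{\rho}\,d(y_1,y_2).
\]
The right side does not involve $e$. Letting $\eta\to0$ and then $M_i'\to M_i$ proves \eqref{eq:gain}.

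In particular, $D$ is convex on $\BB_R(0)$ and hence locally Lipschitz. As $R$ is arbitrary, $Z$ is closed and convex.

\emph{Step 3: the apex cannot move.} Let $D(a)>0$, and take certificates $(M_j,e_j)$ for $\ell^a$ with $M_j\to D(a)$. By \eqref{eq:gain} with $a_1=a_2=a$ and equal weights, $(e_j)$ is a Cauchy sequence whose limit does not depend on the certificates chosen. We denote this limit by $e_R(a)\in E$. Passing to the limit in \eqref{eq:almost} and \eqref{eq:gain} gives, for $a,a'\notin Z$,
\begin{gather}
\ell^a(e_R(a))\le\min_E\ell^a+\rho D(a),\label{eq:almost2}\\
\frac{\min\{D(a),D(a')\}}{2\rho}\,d\bigl(e_R(a),e_R(a')\bigr)\le\frac{D(a)+D(a')}2-D\Bigl(\frac{a+a'}2\Bigr).\label{eq:gain2}
\end{gather}
Consider a segment $[a,a']\subset\BB_R(0)\setminus Z$, parametrised affinely by $[0,1]$. As a function of the parameter, $D$ has a minimum $D_0>0$ and a Lipschitz constant $L$. Divide $[0,1]$ into $2N$ equal intervals, and let $\sigma_1\le\dots\le\sigma_{2N}$ be the difference quotients of $D$ on them. Apply \eqref{eq:gain2} to the ends of each of the $N$ consecutive double intervals and add. The triangle inequality gives
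\[
\frac{D_0}{2\rho}\,d\bigl(e_R(a),e_R(a')\bigr)\le\frac1{4N}\sum_{j=1}^N(\sigma_{2j}-\sigma_{2j-1})\le\frac{\sigma_{2N}-\sigma_1}{4N}\le\frac{L}{2N}.
\]
Letting $N\to\infty$, we see that $e_R$ is constant on every segment in $\BB_R(0)\setminus Z$.

\emph{Step 4: the equilibria lie on a ray.} Since $Z$ is closed and convex and $0\notin Z$, there is $w\ne0$ with $w^Ta<0$ for all $a\in Z$. For $e\in E$ put $a_e=-\nabla\ell(e)$. Then $e$ is the unique minimiser of $\ell^{a_e}$ on $\R^{n+m}$, and $\phi=0$ shows that $a_e\in Z$.

Let $v$ satisfy $w^Tv>0$. The set of $t\ge0$ with $a_e+tv\in Z$ is a compact interval $[0,t^*]$. Put $a^*=a_e+t^*v$, and choose $T$ with $w^T(a_e+Tv)\ge0$. The path consisting of the segments from $0$ to $a_e+Tv$ and from there to $a^*$ meets $Z$ only at $a^*$. For all large $R$ it lies in $\BB_R(0)$, and by Step 3 we have $e_R(a)=e_R(0)$ for all $a\ne a^*$ on it. Letting $a\to a^*$ in \eqref{eq:almost2} shows that $e_R(0)$ is an optimal equilibrium of $\ell^{a^*}$.

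These optimal equilibria form a compact set. So the sequence $(e_R(0))_{R\in\N}$, which depends on neither $e$ nor $v$, has an accumulation point $\hat e\in E$. This point is optimal for $\ell^{a^*}$ for every choice of $e$ and $v$.

Now let $e\ne\hat e$. The affine function
\[
t\mapsto\ell^{a_e+tv}(e)-\ell^{a_e+tv}(\hat e)
\]
is negative at $0$ and non-negative at $t^*$, so its slope $v^T(e-\hat e)$ is positive. This holds for all $v$ with $w^Tv>0$. Hence $e-\hat e$ is a positive multiple of $w$, and $\hat e$ is an end point. Finally take $v=-a_e$. Then $t^*<1$, so the affine function is positive at $t=1$. This says that $\ell(e)>\ell(\hat e)$.
\end{proof}

Defect zero is only an approximate form of dissipativity. One more weighted sum makes it exact.

\begin{lemma}\label{lem:exact}
Assume (W), and let $\ell_1,\ell_2\in\CC$ have defect zero. Suppose that $\ell=(\ell_1+\ell_2)/2$ has a unique optimal equilibrium $e$, and that $e$ is optimal for neither $\ell_1$ nor $\ell_2$. Then the system is dissipative for $\ell$.
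\end{lemma}

\begin{proof}
For every $M>0$ there are $\Psi_1$-certificates $(M,e_i)$ for $\ell_i$, $i=1,2$. By \eqref{eq:almost} there is $\delta>0$ such that $|e_i-e|\ge3\delta$ whenever $M$ is small. By uniqueness of $e$, there is $\gamma>0$ with $\ell\ge\ell(e)+\gamma$ on $E\setminus\BB_\delta(e)$.

Choose a gauge $\Psi$ that is constant on $[\delta,\infty)$, and $C$ with $\Psi_1\le C\Psi$. Then $(CM,e_i)$ is a $\Psi$-certificate for $\ell_i$. For small $M$ we may apply Lemma~\ref{lem:cone} with $M'=2CM$, and with $\eta$ so small that $|y_i-e_i|\le\delta$. The mean $F$ of the two resulting functions satisfies $0\le F\le M'\Psi(\delta)$, with equality on the right throughout $\BB_\delta(e)$. If $M'\Psi(\delta)<\gamma$, then $e$ is optimal for $\ell+F$. So (W) gives $\ell-\ell(e)+F-F(e)\in\PP$. Since $F\le F(e)$, also $\ell-\ell(e)\in\PP$.
\end{proof}

\subsection{A necessary and sufficient condition}

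We first state the consequence of the weaker property (W). Here $E$ need not be convex.

\begin{theorem}\label{thm:weak}
Assume that $E$ is not contained in a line. If (W) holds, then the system is dissipative for every $\ell\in\CC$ that has a unique optimal equilibrium.
\end{theorem}

\begin{proof}
There are no end points, so by Proposition~\ref{prop:defect} every cost in $\CC$ has defect zero. Let $e$ be the optimal equilibrium of $\ell$, and choose $e_1,e_2\in E$ such that $e_1-e$ and $e_2-e$ are linearly independent. There is a vector $b$ with
\[
b^T(e_1-e)<\ell(e)-\ell(e_1),\qquad -b^T(e_2-e)<\ell(e)-\ell(e_2).
\]
Then $e$ is optimal for neither of the costs $\ell\pm b^Tz$, and Lemma~\ref{lem:exact} applies.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be continuous and $\Y$ closed. Assume that the equilibria do not all have the same state, and that one of the following conditions holds:
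\begin{itemize}
\item[(a)] $E$ is not contained in a line;
\item[(b)] $\Y$ is convex, and $\rint\Y$ contains an equilibrium but no end point of $E$.
\end{itemize}
Then (S) holds if and only if the system is strictly $(x,u)$-dissipative for every strongly convex stage cost.
\end{theorem}

\begin{proof}
The ``if'' part holds because $\ell_\mu$ is strongly convex. Assume (S). Then (W) holds, and $E$ is convex by Theorem~\ref{thm:convex}.

Let $\ell$ be strongly convex with modulus $\kappa$ and optimal equilibrium $e$. There is a subgradient $q$ of $\ell$ at $e$ with $q^T(z-e)\ge0$ on $E$. The cost
\[
\hat\ell(z)=q^T(z-e)+\tfrac\kappa4|z-e|^2
\]
belongs to $\CC$, has the unique optimal equilibrium $e$, and satisfies $\ell-\ell(e)-\frac\kappa4|z-e|^2\ge\hat\ell$. By Lemma~\ref{lem:strict} it suffices to show that $\hat\ell\in\PP$. (Comparison with a lower bound is also the idea of \cite[Proposition~2.5]{GKM22}.) Under (a), this is Theorem~\ref{thm:weak}.

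If (a) fails, then (b) holds and $E$ is an interval in a line, with some direction $v$. Suppose first that $e$ is not an end point. For small $t>0$ the costs $\hat\ell\pm t\,v^Tz$ have the optimal equilibria $e\mp2tv/\kappa$, which are not end points either. Both costs have defect zero by Proposition~\ref{prop:defect}, and Lemma~\ref{lem:exact} gives $\hat\ell\in\PP$. This proves the assertion for all costs whose optimal equilibrium is not an end point.

Finally, let $e$ be an end point. By (b) it lies on the boundary of $\Y$. So there is a vector $b$ such that $b^T(z-e)$ is non-negative on $\Y$ and positive on $\rint\Y$. Scale $v$ so that $e+v$ is an equilibrium but not an end point. Then $q^Tv\ge0$, and $b^Tv>0$ because $E$ meets $\rint\Y$. Put $k=(2q^Tv+\frac\kappa2|v|^2)/b^Tv>0$ and
\[
\ell_1=(2q-kb)^T(z-e)+\tfrac\kappa4|z-e|^2,\qquad
\ell_2=k\,b^T(z-e)+\tfrac\kappa4|z-e|^2 .
\]
The optimal equilibrium of $\ell_1$ is $e+v$, so the system is strictly $(x,u)$-dissipative for $\ell_1$ by the previous case. The same holds for $\ell_2$ with $\lambda=0$. Their mean is $\hat\ell$, and (W) gives $\hat\ell\in\PP$.
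\end{proof}

\begin{remark}
Under the assumptions of Theorem~\ref{thm:main}, inheritance for two smooth strongly convex costs implies inheritance for any number of strongly convex costs, smooth or not, and for either notion of strictness.
\end{remark}

\subsection{Limits of the equivalence}

The first example shows that (a) and (b) cannot both be dropped.

\begin{example}\label{ex:end}
Let $\Y=[-3,2]\times\{0\}$, and let $f(x,u)$ equal $-2x/3$ for $x\le0$, $x$ for $0\le x\le1$, and $5-4x$ for $x\ge1$. Then $E=[0,1]\times\{0\}$. The cost $(x+10)^2+u^2$ has minimum $100$ on $E$ and mean $96.5$ on the periodic orbit with states $-3$ and $2$. So the system is not dissipative for this cost.

Nevertheless (S) holds. Let $\ell_1,\ell_2$ be as in (S), regard them as functions of $x$, and let $0<\mu<1$. If $\ell_\mu'(0)\le0\le\ell_\mu'(1)$, then $\ell_\mu$ is minimised on $\Y$ at an equilibrium, and $\lambda=0$ works. Suppose that $\ell_\mu'(0)>0$; the case $\ell_\mu'(1)<0$ is analogous. If both $\ell_i'(0)\ge0$, both dissipation inequalities hold at the equilibrium $0$ and can be added. Otherwise, say, $\ell_2'(0)<0<\ell_1'(0)$, and $c=\ell_\mu'(0)/\ell_1'(0)$ lies in $(0,\mu)$. Then $\ell_\mu-c\ell_1$ is convex and minimal at $0$. Hence $c$ times a storage function for $\ell_1$ proves strict dissipativity for $\ell_\mu$.
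\end{example}

The conclusion of Theorem~\ref{thm:main} can be tested on quadratic costs, as its proof shows. In view of \cite[Theorem~3.1]{GKM22} one might expect the same for (S). This is false, even for polynomials of any fixed degree.

\begin{theorem}\label{thm:poly}
For every $k\ge2$ there is a system with $n=2$, $m=1$, smooth $f$, compact $\Y$ and $E=\{(x,0)\mid|x|\le\delta\}$ for some $\delta>0$, with the following properties.
\begin{itemize}
\item[(i)] The strongly convex polynomials of degree at most $k$ for which the system is strictly dissipative form a convex set.
\item[(ii)] There is a strongly convex quadratic cost for which it is not dissipative.
\end{itemize}
Thus (S) fails by Theorem~\ref{thm:main}, but no two polynomials of degree at most $k$ reveal this.
\end{theorem}

\begin{proof}
Let $z_1,\dots,z_N$, $N=k^3$, be the image of the grid $\{1,\dots,k\}^3$ under an invertible linear map, chosen so that the states of these points are distinct and non-zero. Their mean $\bar z$ is not zero. By Lagrange interpolation in each grid coordinate, a polynomial $q$ of degree less than $k$ is determined by its values at the $z_j$, and $q(0)=\sum_jw_jq(z_j)$ with fixed weights $w_j\ne0$. Define
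\[
\Lambda(\ell)=\frac1N\sum_j\ell(z_j)-\ell(0).
\]
For $e$ near $0$ we seek points $\zeta_1,\dots,\zeta_N$ such that
\begin{equation}\label{eq:moment}
\frac1N\sum_j\ell(\zeta_j)=\ell(e)+\Lambda(\ell)\qquad\text{for all polynomials $\ell$ of degree at most }k .
\end{equation}
This is one equation for each non-constant monomial, and $\zeta_j=z_j$ is a solution for $e=0$. There the Jacobian with respect to $\zeta$ has full row rank, because a polynomial of degree at most $k$ whose gradient vanishes at all $z_j$ is constant. The points $z_j+Nw_je$ solve \eqref{eq:moment} up to $O(|e|^2)$, because $\sum_jw_j\nabla\ell(z_j)=\nabla\ell(0)$. The implicit function theorem therefore gives a smooth exact solution
\[
\zeta_j(e)=z_j+Nw_je+O(|e|^2).
\]

Let $E$ be the disc in the statement and $\Y=E\cup\zeta_1(E)\cup\dots\cup\zeta_N(E)$. Denote the state of $\zeta_j(e)$ by $\xi_j(e)$. Since $w_j\ne0$, for small $\delta$ the maps $\xi_j$ embed $E$ in $\R^2$, with images disjoint from each other and from $\{|x|\le\delta\}$. So there is a smooth $f$ with $f(x,0)=x$ for $|x|\le\delta$ and $f(\zeta_j(e))=\xi_{j+1}(e)$ for $e\in E$, indices taken modulo $N$. Its set of equilibria is $E$, and $\zeta_1(e),\dots,\zeta_N(e)$ is a periodic orbit for each $e\in E$.

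Let $\ell$ be a strongly convex polynomial of degree at most $k$, with modulus $\kappa$ and optimal equilibrium $e^*$. By \eqref{eq:moment} for $e=e^*$, dissipativity requires $\Lambda(\ell)\ge0$, and strict dissipativity requires $\Lambda(\ell)>0$. Conversely, let $\Lambda(\ell)>0$. Put $\lambda(x)=0$ for $|x|\le\delta$ and
\[
\lambda(\xi_j(e))=\sum_{i<j}\bigl(\ell(\zeta_i(e))-\ell(e)-\Lambda(\ell)\bigr),\qquad j=1,\dots,N .
\]
By \eqref{eq:moment}, the rotated cost at $\zeta_j(e)$ equals $\ell(e)-\ell(e^*)+\Lambda(\ell)\ge\Lambda(\ell)$. On $E$ it is at least $\frac\kappa2|z-e^*|^2$. Since $\Y$ is compact, the system is strictly $(x,u)$-dissipative for $\ell$.

So strict dissipativity is equivalent to the linear inequality $\Lambda(\ell)>0$, which proves (i). For (ii), note that $\Lambda(\eps|z|^2-\bar z^Tz)<0$ for small $\eps>0$.
\end{proof}

\section{Results for controllable dynamics}\label{sec:contr}

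We now express Theorem~\ref{thm:main} as a condition on $f$, under two further assumptions.
\begin{itemize}
\item[(A1)] The set $\Y$ is convex, $\rint\Y$ contains an equilibrium, and the equilibria do not all have the same state. Every equilibrium in $\rint\Y$ is \emph{regular}: near it $f$ is $C^1$, and the Jacobian of $z\mapsto f(z)-x$ has rank $n$.
\item[(A2)] For every bounded $K\subseteq\X$ there are $N\in\N$ and a compact set $\Y_K\subseteq\Y$ such that each state in $K$ can be steered to each other state in $K$ in at most $N$ steps, using admissible pairs from $\Y_K$.
\end{itemize}
Near a regular interior equilibrium, $E$ is a manifold of dimension $m\ge1$. So (A1) implies condition (b) of Theorem~\ref{thm:main}.

Once that theorem is available, the remaining arguments are classical. The function $\Phi$ below is the potential of a quantity that sums to zero over all cycles, as in the theory of cyclo-lossless systems \cite{vdS21} and in Liv\v sic's theorem \cite{Liv71}. The converse is the multiplier argument of \cite{DAR11,DGSW14}.

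\begin{theorem}\label{thm:balance}
Assume (A1) and (A2). Then (S) holds if and only if there are a continuous map $\Phi:\X\to\R^n$ and a surjective affine map $h:\R^{n+m}\to\R^n$ such that $E=\{z\in\Y\mid h(z)=0\}$ and
\begin{equation}\label{eq:balance}
\Phi(f(z))=\Phi(x)+h(z)\qquad\text{for all admissible }z .
\end{equation}
The ``if'' part needs only that $\Y$ is convex and that $\rint\Y$ contains an equilibrium.
\end{theorem}

\begin{proof}
Let $\Phi$ and $h$ be given, and let $\ell$ be strongly convex with modulus $\kappa$ and optimal equilibrium $e$. Since $h$ has a zero in $\rint\Y$, there is a Lagrange multiplier $\nu$ such that $e$ minimises $\ell-\nu^Th$ on $\Y$. Hence $\ell-\ell(e)-\frac\kappa2|z-e|^2\ge\nu^Th$ on $\Y$. By \eqref{eq:balance}, $\nu^Th\in\PP$ with $\lambda=\nu^T\Phi$. Lemma~\ref{lem:strict} gives strict dissipativity for $\ell$, so (S) holds.

Conversely, assume (S). Then $E$ is convex by Theorem~\ref{thm:convex}. For $e\in E\cap\rint\Y$, convexity forces $E$ to lie in its $m$-dimensional affine tangent space $L$ at $e$. Being an $m$-dimensional manifold near $e$, it contains a neighbourhood of $e$ in $L$. So $L$ is the affine hull of $E$, and $E\cap\rint\Y$ is open and closed in the convex set $L\cap\rint\Y$. These two sets are therefore equal, and taking closures gives $E=L\cap\Y$. Let $h$ be an affine map onto $\R^n$ with zero set $L$.

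Fix $e\in E$. Theorem~\ref{thm:main} gives $\nu^Th+\eps|z-e|^2\in\PP$ for all $\nu\in\R^n$ and $\eps>0$. Hence $h$ sums to zero along every periodic orbit. Fix $x_*\in\X$, and let $\Phi(x)$ be the sum of $h$ along an admissible trajectory from $x_*$ to $x$. By (A2) such a trajectory exists, and any two can be completed to periodic orbits by the same return trajectory. So $\Phi$ is well defined, and appending one step proves \eqref{eq:balance}.

Let $x_j\to x$ in $\X$. By (A2), every subsequence has a further subsequence along which trajectories from $x_*$ to $x_j$ have a common length and converge to an admissible trajectory from $x_*$ to $x$. Thus $\Phi(x_j)\to\Phi(x)$.
\end{proof}

Linear dynamics correspond to $\Phi(x)=x$. In the following class there are no other solutions.

\begin{corollary}\label{cor:affine}
Let $\Y=\R^{n+m}$ and $f(x,u)=f_0(x)+G(x)u$, where $f_0$ and $G$ are $C^1$ and $G(x)$ has rank $n$ for all $x$. Then (S) holds if and only if $f$ is affine.
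\end{corollary}

\begin{proof}
Let $G(x)^+$ be the pseudoinverse of $G(x)$. The input $u=G(x)^+(x'-f_0(x))$ steers $x$ to $x'$, and (A1) and (A2) follow. If $f$ is affine, take $\Phi(x)=x$ and $h(z)=f(z)-x$. Conversely, assume \eqref{eq:balance} and insert the above input with $x$ fixed. This shows that $\Phi(x')=Px'+p$ is affine. Then $P(f(z)-x)=h(z)$ for all $z$. Since $h$ is surjective, $P$ is invertible, and so $f$ is affine.
\end{proof}

In general there are nonlinear solutions. For them, the linear correction of the storage function used in \cite[Theorems~4.8 and~4.13]{GKM22} can miss strict dissipativity.

\begin{example}
A conical tank with level $x$, volume $x^3$, inflow $u$ and outflow $x$ is modelled by
\[
x^+=(x^3+u-x)^{1/3},\qquad \Y=[1,2]\times[0,3].
\]
Here \eqref{eq:balance} holds with $\Phi(x)=x^3$ and $h=u-x$, so the system is strictly dissipative for every strongly convex cost. The costs
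\[
\ell_1=(x+3u-7)^2+h^2,\qquad \ell_2=(5u-x-5)^2+h^2
\]
vanish at equilibria and admit the storage function $0$. Their mean is $(4u-6)^2+(1+h)^2+h^2$, with optimal equilibrium $(3/2,3/2)$. For $\lambda(x)=2x^3$ its rotated cost is $(4u-6)^2+2h^2$. A linear storage function would need the slope $27/2$ to make the optimal equilibrium a critical point of the rotated cost. But then the rotated cost on the line $u=3/2$ equals $-\frac{38}{81}h^2+O(h^3)$. So no linear storage function exists, even locally.
\end{example}

\section{Conclusion}\label{sec:con}

For linear dynamics, weighted sums of strongly convex costs are strictly dissipative because all such costs are. We have shown that, under the conditions of Theorem~\ref{thm:main} on the set of equilibria, this is the only way in which inheritance can hold for all pairs of smooth strongly convex costs. For controllable, regular systems with convex constraints, the linear result therefore extends exactly to the balance laws of Theorem~\ref{thm:balance}. For the remaining systems of this kind, conditions on the particular pair of costs, such as those in \cite{GKM22}, are unavoidable.

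Our proof is indirect and does not exhibit the pair for which inheritance fails. The systems in Theorem~\ref{thm:poly} are not controllable and have non-convex constraints. We do not know whether costs of bounded degree suffice to test (S) under (A1) and (A2).

\end{document}
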